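\documentclass[11pt,letterpaper,hidelinks]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}

\title{Learning to Stop Optimally Costs\\ a Constant Factor in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online selection of up to $k$ i.i.d.\ nonnegative rewards from an
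unknown distribution, assuming only a finite mean. The benchmark is the optimal
online policy that knows the distribution and sees $n$ rewards. We give a policy
that sees $6n$ rewards, uses no offline samples, and earns a $1-e^{-\Omega(n)}$
fraction of this benchmark, uniformly over all distributions and all $k$. With
$O(n/\varepsilon^3)$ offline samples, $(2+\varepsilon)n$ rewards suffice. The
factor $2$ is optimal for every $k$, however many samples are available. For
$k=1$ and unlimited samples, we determine the whole trade-off between the horizon
and the attainable fraction; at equal horizons the optimal fraction is
$\rho^\star\approx0.778$. Rank-based policies cannot match the benchmark with any
constant factor. As a consequence of the first result, one untuned policy attains
the full-information order of regret in every extreme-value domain with index
below one.
\end{abstract}

\section{Introduction}

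In the i.i.d.\ prophet problem, a gambler inspects independent draws from a
distribution $F$ and must accept or discard each one on arrival. If $F$ is known,
dynamic programming (DP) gives the optimal policy. Its value $V_n(F)$ over $n$
draws is at least $0.745$ times the expected maximum, and this constant is tight
\citep{hill1982,kertz1986,correa2017}.

If $F$ is unknown, the optimal constant drops to $1/e$, and restoring it takes
linearly many offline samples \citep{correa2022,rubinstein2020}. These constants
describe the worst distribution. On many distributions the informed gambler is
within a vanishing fraction of the prophet, and a constant-factor guarantee then
says little about the cost of learning.

This has led to guarantees that track the informed gambler distribution by
distribution. \citet{goldenshluger2022} obtain vanishing relative regret with
rank-based rules in the Gumbel and reverse-Weibull domains. \citet{kim2026}
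attain the informed asymptotic ratio for families $F_\theta=1-e^{-\theta\phi}$
with $\phi$ known and one unknown parameter $\theta$, and they ask about richer
and misspecified models. Both works need a regular tail. Some concession is
unavoidable, because a value too rare to be observed can carry most of the
expected reward.

We make a different concession, in the spirit of \citet{bulow1996}: the
distribution is arbitrary, but the learner sees more rewards. The question is
then the following.
\emph{How many rewards must a gambler who knows nothing about $F$ see in order to
earn $V_n(F)$, for every $F$ at once?}
It is not clear that a linear number is enough. With the prophet as the
benchmark, no constant multiple of $n$ suffices even when $F$ is known
\citep{brustle2024}. Moreover, on two-point distributions $V_n(F)$ equals the
prophet's value, so the learner has to match the prophet on all of those. We show
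that a small constant multiple does suffice. The contributions are as follows.

\begin{itemize}
\item \textbf{Matching the informed gambler on every distribution.}
One explicit policy, with $6n$ rewards and no offline samples, earns at least
$(1-e^{-\Omega(n)})V_n(F)$ for every $F$ with a finite mean
(Theorem~\ref{thm:six}). The same statement holds for $k$ selections, with
constants independent of $k$. Under Poisson arrivals there is no error term.
For $k=1$, no factor below $e$ is possible without samples, and rank-based
policies fail for every constant factor.

\item \textbf{The optimal factor with samples is two.}
With $O(n/\varepsilon^3)$ offline samples, $(2+\varepsilon)n$ rewards suffice
(Theorem~\ref{thm:two}). For every $k$, a factor below $2$ is insufficient
whatever the number of samples (Theorem~\ref{thm:lower}).

\item \textbf{The exact trade-off below two.}
For $k=1$ and unlimited samples, a fraction $\rho$ of $V_n(F)$ requires
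asymptotically exactly $H(\rho)n$ rewards (Theorem~\ref{thm:frontier}), where
\begin{equation}\label{eq:H}
H(\rho):=\rho+\sup_{0<q<1}\frac{\log(1-\rho q)+\rho q}{\log(1-q)} .
\end{equation}
In particular, at equal horizons the largest fraction of the optimal online value
that can be learned from samples is $\rho^\star=H^{-1}(1)\approx0.778$.

\item \textbf{Distribution-specific rates without a model.}
In every extreme-value domain with index $\gamma<1$, the regret of the
sample-free policy is within a constant factor of the informed regret at the
\emph{same} horizon (Corollary~\ref{cor:evt}). This recovers the exponential and
bounded-support rates of \citet{kim2026} without knowledge of the family.
\end{itemize}

\section{Related Work}

\paragraph{Unknown distributions and samples.}
\citet{correa2022} proved the $1/e$ barrier, and \citet{correa2021} extended it
to known priors over distributions. \citet{rubinstein2020} showed that
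$O_\varepsilon(n)$ samples give the ratio $0.745-\varepsilon$, and the dependence
on $\varepsilon$ was improved by \citet{guo2021} and \citet{correa2024}. These
results guarantee a fixed fraction of the prophet's value. Our target is the full
optimal online value of each distribution.

\paragraph{Distribution-specific guarantees.}
\citet{kennedy1991} found the asymptotics of $V_n(F)$ in the extreme-value
domains, and \citet{kong2026} treat several selections. The learning results of
\citet{goldenshluger2022} and \citet{kim2026} are the closest to ours in aim, and
the latter paper is our starting point. The optimal online policy is also the
benchmark of philosopher inequalities
\citep{papadimitriou2021,amanihamedani2026}. For rewards in $[0,1]$,
\citet{guo2021} and \citet{jin2024} learn it from samples up to an additive
error. We allow unbounded rewards, and our error is multiplicative.

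\paragraph{Competition complexity.}
\citet{bulow1996} showed that one extra bidder compensates an auctioneer for not
knowing a regular value distribution. \citet{brustle2024} brought this viewpoint
to optimal stopping. They showed that an \emph{informed} gambler needs
$\Theta(n\log\log(1/\varepsilon))$ rewards to come within $1+\varepsilon$ of a
prophet who sees $n$. Extensions cover non-identical distributions
\citep{brustle2024b} and multiple selections \citep{cruzossa2026}. That line of
work measures the value of seeing the future. We measure the value of knowing the
distribution, and the answer stays bounded as $\varepsilon\to0$.

\paragraph{Techniques.}
The independence of record times from order statistics is classical
\citep{renyi1962} and underlies the fresh-samples lemma of \citet{correa2022}.
Poisson arrivals appear in prophet inequalities in \citet{allaart2007}. Solving a
stopping problem for a pessimistic estimate of the distribution is an idea used by
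\citet{guo2021} and \citet{kim2026}. Their analyses work on an event where the
estimate is dominated by the truth. Ours uses no such event. It rests on
Lemmas~\ref{lem:optimism} and~\ref{lem:stability}, which we believe to be new.

\section{Problem Statement}

Let $F$ be a distribution on $[0,\infty)$ with finite positive mean; atoms are
allowed. A gambler with $k\ge1$ \emph{slots} first sees $s\ge0$ offline samples
from $F$, which cannot be accepted. Then $m$ rewards from $F$ arrive one at a
time, and all these draws are independent. Each reward is either placed in a free
slot or lost. A policy $\pi$ may be randomized and may depend on the integer
parameters of the problem, but not on $F$. We write $\ALG(\pi;F)$ for the
expected sum of its accepted rewards.

\paragraph{Online stopping objective.}
Let $V_{n,k}(F)$ be the optimal expected sum for a gambler who knows $F$, has $k$
slots, and sees $n$ rewards. We abbreviate $V_n:=V_{n,1}$ and write
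$\OPT_n(F):=\E\max_{i\le n}X_i$ for the prophet's value.

\begin{definition}[Learnable fraction]
With $\pi$ ranging over policies with $k$ slots, $s$ samples and $m$ rewards, let
\[
R_k(n,m,s):=\sup_\pi\inf_F\frac{\ALG(\pi;F)}{V_{n,k}(F)},
\qquad
R_k(n,m,\infty):=\sup_{s<\infty}R_k(n,m,s).
\]
\end{definition}

\section{Preliminary Results}

We first pass to continuous time, and then explain why two natural policies fail.

\subsection{Poisson Arrivals}\label{sec:poisson}

Suppose that rewards from $F$ arrive at the times of a Poisson process of rate
$\nu$. We represent them as follows. Let $f(u):=F^{-1}(1-u/\nu)$ for $0<u<\nu$,
and $f(u):=0$ for $u\ge\nu$. Take a unit-rate Poisson process on $(0,\infty)^2$.
A point $(t,u)$ is an arrival at time $t$ with \emph{mark} $u$ and reward $f(u)$.
The function $f$ is nonincreasing and integrable, and rewards above $x\ge0$
arrive at rate
\[
L(x):=\mathrm{Leb}\{u:f(u)>x\}=\nu(1-F(x)).
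\]
An arrival is \emph{better} than another if its mark is smaller.

A policy sees the times, the rewards and the relative order of the marks. This
requires no knowledge of $F$. For real arrivals, the order is obtained by ranking
rewards and breaking ties with independent uniform labels. Points with $u\ge\nu$
are dummy arrivals of reward zero. They rank below all real arrivals and are
independent of them, so the policy can generate them itself. Accepting a dummy
means giving up a slot.

Let $\cV$ be the optimal expected sum on the time interval $[0,1]$ for a gambler
who knows $f$ and has $k$ slots. The next lemma, proved in
Appendix~\ref{app:transfer}, returns us to discrete time.

\begin{lemma}\label{lem:transfer}
Consider a policy for Poisson arrivals of rate $\nu$ that only observes for a
time $t_{\rm off}\ge0$ and then acts for a time $t_{\rm on}$. If it earns at
least $\rho\cV$ for every $F$, where $0\le\rho\le1$, then for all $n,m,s$,
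\[
R_k(n,m,s)\ge\rho-\Pp(\Pois(\nu)<n)-\E(\Pois(\nu t_{\rm on})-m)_+
-\nu t_{\rm on}\,\Pp(\Pois(\nu t_{\rm off})>s).
\]
\end{lemma}

\subsection{Baseline Policies}

\paragraph{Rank-based policies.}
A policy is \emph{rank-based} if it uses only the relative order of the samples
and rewards seen so far. Such a policy cannot match the benchmark with any
constant factor. The proof, in Appendix~\ref{app:rank}, reduces the claim to the
obstruction found by \citet{brustle2024}.

\begin{proposition}\label{prop:rank}
For every $c>0$ there is $\varepsilon_c>0$ with the following property. Let
$k=1$, $n\ge2$, $m\le cn$ and $s\ge0$. For every rank-based policy $\pi$ there is
a continuous $F$ with $\ALG(\pi;F)<(1-\varepsilon_c)V_n(F)$.
\end{proposition}

\paragraph{Plug-in dynamic programming.}
One can instead solve the DP for the empirical distribution. If the data consist
of zeros and many ones, this policy accepts the first ones it meets and finishes
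early. It then misses any enormous value that is too rare to appear in the data,
and a longer horizon does not help. Our policy runs a rank-based phase and then a
plug-in phase, so that each covers the weakness of the other.

\section{Optimal Trade-off between Horizon and Ratio}

We begin with the limits of learning. To collect rare large values, a learner
must keep a slot open for about $n$ steps. To fill its slots as reliably as the
informed gambler, it must fill them about $n$ steps before the end. The next
theorem, proved in Appendix~\ref{app:lower}, shows that these two costs add up.

\begin{theorem}[A factor of two is necessary]\label{thm:lower}
For every $k\ge1$ and $0<c<2$,
\[
\limsup_{n\to\infty}R_k(n,\lfloor cn\rfloor,\infty)<1 .
\]
\end{theorem}

For one selection we determine the limit exactly. In \eqref{eq:H}, the difference
$H(\rho)-\rho$ is a supremum of continuous, convex, nondecreasing functions of
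$\rho$ that vanish at $0$ and are bounded by $1$. Hence $H$ is continuous and
strictly increasing on $[0,1]$, with $H(0)=0$ and $H(1)=2$. The following theorem
is proved in Appendix~\ref{app:frontier}.

\begin{theorem}[Exact trade-off for one selection]\label{thm:frontier}
Let $\rho\in(0,1]$ and $c=H(\rho)$. Then
\[
\lim_{n\to\infty}R_1(n,\lfloor cn\rfloor,\infty)=\rho .
\]
Moreover, for every $\varepsilon>0$ there is $\beta<\infty$ with
$\liminf_n R_1(n,\lfloor cn\rfloor,\lceil\beta n\rceil)\ge\rho-\varepsilon$.
\end{theorem}

Numerically, $H^{-1}(1)\approx0.778$, $H(0.9)\approx1.27$ and
$H(0.99)\approx1.64$. Thus samples recover the worst-case prophet constant, but
at equal horizons no number of them guarantees more than about $78\%$ of the
optimal online value.

Without samples, more than a factor of two is needed. The next statement is the
barrier of \citet{correa2022} in our setting. Appendix~\ref{app:e} gives a short
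proof based on the Pareto prior described by \citet{ferguson1989}.

\begin{proposition}\label{prop:e}
For every $c>0$, $\limsup_n R_1(n,\lfloor cn\rfloor,0)\le c/e$.
\end{proposition}

\section{A Record-then-DP Policy for Online Learning}

Algorithm~\ref{alg:main} is stated for Poisson arrivals. After an exploration
phase, it accepts arrivals that are among the $j$ best so far. If slots remain,
it deletes the $j$ best observations and solves the DP for a \emph{surrogate
model}, in which each remaining observation recurs at rate $B$. It then plays the
surrogate thresholds on a clock slowed down by a factor $a$.

\begin{algorithm}[ht]
\caption{Records followed by trimmed dynamic programming}\label{alg:main}
\begin{algorithmic}[1]
\Require slots $k$, integer $\ell\ge1$, times $\ell\le t_0<t_1$, duration $a$
\State $j\gets\ell k$; \quad $B\gets\log\bigl(t_1/(t_1-1)\bigr)$
\Statex \textit{// Exploration phase, times $[0,t_0]$}
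\State reject every arrival
\Statex \textit{// Record phase, times $(t_0,t_1]$}
\State while a slot is free, accept each arrival that is among the $j$ best seen so far
\Statex \textit{// Surrogate DP}
\State let $Y_1\ge Y_2\ge\cdots$ be all rewards seen in $[0,t_1]$, accepted or not
\State set $W_0\equiv0$, and for $i=1,\dots,k$ solve on $z\in[0,1]$, with $p_i:=W_i-W_{i-1}$,
\Statex \qquad $\displaystyle W_i(0)=0,\qquad
W_i'(z)=B\sum_{l>j:\,Y_l>0}\bigl(Y_l-p_i(z)\bigr)_+$
\Statex \textit{// DP phase, times $(t_1,t_1+a]$}
\State with $i\ge1$ free slots and time $az$ left, accept a reward iff it exceeds $p_i(z)$
\end{algorithmic}
\end{algorithm}

The analysis reduces the guarantee for all distributions to one inequality that
involves only the parameters. Let $T_1<T_2<\cdots$ be a Poisson process of
intensity $j\,dt/t$ on $(t_0,\infty)$, and let $P$ be the number of its points in
$(t_0,t_1]$. Define
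\[
\kappa:=\frac{a-t_1B}{a-t_1/(t_1-1)} .
\]

\begin{theorem}[Exact domination under Poisson arrivals]\label{thm:master}
Suppose that $a>t_1/(t_1-1)$, that $\log(t_1/t_0)\ge1/(t_1-1)$, and that
\begin{equation}\label{eq:condition}
\E\sum_{i\le\min(P,k)}(T_i-\ell)\ \ge\ \bigl(\ell+t_1(\kappa-1)\bigr)\,\E(k-P)_+ .
\end{equation}
Then Algorithm~\ref{alg:main} earns at least $\cV$ in expectation, for every $F$
and every $\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:master}. We measure losses as shortfalls below
the observed level $Y_j$. The rate $B$ is chosen so that the first recurrences of
the observations form an exact copy of the true arrival process, which bounds the
surrogate shortfall in terms of $\cV$. The true shortfall is at most $e^Z$ times
the surrogate one, where $Z$ is the largest overestimate of a tail rate. The two
factors are negatively correlated, and $\E e^Z=\kappa$. The expected loss of the
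DP phase is then bounded by a multiple of the same quantity that controls the
gain of the record phase. Condition~\eqref{eq:condition} says that the gain is
larger.

\subsection{No offline samples}

The parameters $\ell=t_0=1$, $t_1=4$ and $a=1.9$ satisfy the hypotheses of
Theorem~\ref{thm:master} for every $k$. This gives our main result, proved in
Appendix~\ref{app:six}.

\begin{theorem}\label{thm:six}
There is an absolute constant $C$ such that, for all $n,k\ge1$, a policy $\pi$
with $6n$ rewards and no offline samples satisfies
\[
\ALG(\pi;F)\ge\bigl(1-Ce^{-n/C}\bigr)V_{n,k}(F)\qquad\text{for every }F.
\]
\end{theorem}

\subsection{With offline samples}

Offline samples can stand in for a long exploration phase. The record phase and
the DP phase can then each have length close to one. The proof of the next
theorem is in Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ such that,
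for all $n,k\ge1$, a policy $\pi$ with $\lceil(2+\varepsilon)n\rceil$ rewards and
$O(n/\varepsilon^3)$ offline samples satisfies
\[
\ALG(\pi;F)\ge\bigl(1-C_\varepsilon e^{-n/C_\varepsilon}\bigr)V_{n,k}(F)
\qquad\text{for every }F.
\]
The constant in the number of samples is absolute.
\end{theorem}

By Theorem~\ref{thm:lower}, the factor $2$ cannot be improved for any $k$.

\section{Canonical Examples: Exponential, Pareto, and Bounded-Support Families}

We now compare gamblers with equal horizons. Let $k=1$, and let $\pi_m$ be the
policy of Theorem~\ref{thm:six} with $n=\lfloor m/6\rfloor$. Its competitive
ratio is $\mathrm{CR}_m:=\ALG(\pi_m;F)/\OPT_m(F)$. The following corollary is
proved in Appendix~\ref{app:evt}.

\begin{corollary}\label{cor:evt}
If $F$ lies in a max-domain of attraction with index $\gamma<1$, then
\[
\limsup_{m\to\infty}\frac{\OPT_m(F)-\ALG(\pi_m;F)}{\OPT_m(F)-V_m(F)}
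\le\frac{\Gamma(1-\gamma)-(6(1-\gamma))^{-\gamma}}
{\Gamma(1-\gamma)-(1-\gamma)^{-\gamma}}<\infty .
\]
At $\gamma=0$ the bound is $1+(\log6)/\gamma_{\rm E}$, where $\gamma_{\rm E}$ is
Euler's constant.
\end{corollary}

\paragraph{Exponential distribution.}
Here $\mathrm{CR}_m\ge1-(\gamma_{\rm E}+\log6+o(1))/\log m$. This is the
full-information order, which \citet{kim2026} attain when the family is known.
The guarantee of \citet{goldenshluger2022} has an extra factor
$\log\log\log m$.

\paragraph{Pareto distribution.}
With shape $\theta>1$, $V_m$ is asymptotic to a multiple of $m^{1/\theta}$, so
$\ALG(\pi_m;F)\ge(6^{-1/\theta}-o(1))V_m(F)$. If the family is known, the policy
of \citet{kim2026} does better and attains $(1-o(1))V_m(F)$.

\paragraph{Bounded-support power family.}
If $1-F(x)$ is proportional to $(x_F-x)^\theta$ near the endpoint $x_F$, then
$\mathrm{CR}_m\ge1-O(m^{-1/\theta})$. This is again the full-information order,
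and the policy knows neither $\theta$ nor $x_F$.

\section{Conclusion}

For i.i.d.\ online selection, knowledge of the distribution is worth at most a
constant factor in the horizon, for every distribution and every number of
selections. The factor is at most $6$ without offline samples and exactly $2$
with them. Relative ranks alone achieve no constant factor.

\textbf{Limitations.}
Without samples, the optimal factor for one selection lies between $e$ and $6$,
and we have not determined it. The exact trade-off is proved only for $k=1$, and
we do not know whether the sample size in Theorem~\ref{thm:two} is optimal.

\appendix
\section{Appendix}

We use one standard fact about Poisson arrivals; see, for example,
\citet{albright1974}. Suppose that rewards arrive with a known finite intensity
measure $\Lambda$ with finite first moment, and let
$r(x)=\int(y-x)_+\Lambda(dy)$. The optimal value $w_i(t)$ with $i$ slots and time
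$t$ left solves
\begin{equation}\label{eq:bellman}
w_0\equiv0,\qquad w_i(0)=0,\qquad w_i'=r(w_i-w_{i-1}).
\end{equation}
Independent labels on the arrivals and independent randomization do not change
this value.

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

An informed Poisson gambler can run the optimal discrete policy on the first $n$
real arrivals. The rewards are independent of the number of arrivals, so
$\cV\ge\Pp(\Pois(\nu)\ge n)V_{n,k}(F)$.

The discrete learner generates Poisson arrival times itself. It attaches its
samples to the times in the observation period and its rewards to the later
times, and it simulates the given policy. Let $\bar x$ be the mean of $F$. If
more than $s$ samples are needed, the learner accepts nothing. The reward lost is
at most the sum of all online rewards, which is independent of this event and has
mean $\nu t_{\rm on}\bar x$. Otherwise the learner loses at most the rewards of
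the online arrivals after the $m$-th, whose sum has mean
$\bar x\,\E(\Pois(\nu t_{\rm on})-m)_+$. The lemma follows from
$\bar x\le V_{n,k}(F)$. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

Choose $M>1$ with $M^{4^{-c}}\ge2+\log M$, and set $\varepsilon_c=1/M$. Suppose
that a rank-based $\pi$ earns at least $(1-\varepsilon_c)V_n(F)$ for every
continuous $F$. Run $\pi$ on i.i.d.\ uniform variables $\xi_i\in(0,1)$. Its
decisions do not change if each $\xi_i$ is replaced by
$\mathbf 1\{\xi_i>x\}+\zeta\xi_i$ with $\zeta>0$, and this variable has a
continuous law. Letting $\zeta\downarrow0$ gives
\[
\Pp(\pi\text{ selects a value above }x)\ge(1-\varepsilon_c)(1-x^n),
\qquad 0<x<1 .
\]
Integrating, for every nondecreasing $\varphi\ge0$ the policy earns at least
$(1-\varepsilon_c)\E\max_{i\le n}\varphi(\xi_i)$ when it is paid $\varphi(\xi_i)$.

Take $\varphi(\xi)=M-\min(M,\xi^{-n})$. Since
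$\Pp(\xi^{-n}>y)=\min(1,y^{-1/n})$, we have
\[
\E\max_{i\le n}\varphi(\xi_i)=M-1-\log M .
\]
The optimal stopping value with $i$ draws is $M-b_i$, where $b_0=M$, $b_i\ge1$,
and
\[
b_{i+1}=\int_0^{b_i}\min(1,y^{-1/n})\,dy\ge b_i^{1-1/n}.
\]
As $(1-1/n)^m\ge4^{-c}$, we get $b_m\ge2+\log M$. So $\pi$ earns at most
$\E\max_{i\le n}\varphi(\xi_i)-1$. This is less than
$(1-\varepsilon_c)\E\max_{i\le n}\varphi(\xi_i)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:obstruction}
Let $c>0$ and $\bar\rho=\limsup_nR_k(n,\lfloor cn\rfloor,\infty)$. Then
$\bar\rho\le1$. For every $\lambda>0$, the number
$\Delta=k-\bar\rho\,\E\min(k,\Pois(\lambda))$ satisfies
\[
\Delta e^{\lambda c}\ge1
\qquad\text{and}\qquad
\bar\rho\le\int_0^c\min\{1,\Delta e^{\lambda t}\}\,dt .
\]
\end{lemma}

\begin{proof}
Constant rewards show that $\bar\rho\le1$. The other claims are trivial if
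$\bar\rho=0$, so fix $0<\rho<\bar\rho$. For infinitely many $n$, some policy
$\pi$ with $m=\lfloor cn\rfloor$ rewards and $s<\infty$ samples earns at least
$\rho V_{n,k}(F)$ for all $F$. Let $F_0$ put mass $e^{-\lambda/n}$ at $0$ and the
rest at $1$. Let $\sigma_i$ be the probability, under $F_0$, that $\pi$ has a
free slot when the $i$-th reward arrives.

Let $F_\zeta$ draw $\zeta^{-2}$ with probability $\zeta$, and draw from $F_0$
otherwise. The laws of the full data under $F_0$ and $F_\zeta$ differ by at most
$(s+m)\zeta$ in total variation. Hence
\[
\ALG(\pi;F_\zeta)\le k+\zeta^{-1}\sum_{i=1}^m\bigl(\sigma_i+(s+m)\zeta\bigr),
\qquad
V_{n,k}(F_\zeta)\ge\zeta^{-2}\bigl(1-(1-\zeta)^n\bigr).
\]
Letting $\zeta\downarrow0$ gives $\sum_i\sigma_i\ge\rho n$.

Under $F_0$, a slot that is free at step $i$ earns nothing if rewards
$i,\dots,m$ are all zero. Therefore
\[
\sigma_ie^{-\lambda(m-i+1)/n}\le k-\ALG(\pi;F_0)\le k-\rho V_{n,k}(F_0)=:\Delta_n .
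\]
Since $\sigma_1=1$ and $\sigma_i\le1$, we obtain
\[
\Delta_ne^{\lambda m/n}\ge1,\qquad
\rho\le\frac1n\sum_{i=1}^m\min\{1,\Delta_ne^{\lambda i/n}\}.
\]
Finally, $V_{n,k}(F_0)\to\E\min(k,\Pois(\lambda))$. Let $n\to\infty$ along the
subsequence, and then let $\rho\uparrow\bar\rho$.
\end{proof}

Suppose that $\bar\rho=1$. Then
$\Delta=\E(k-\Pois(\lambda))_+=O(\lambda^{k-1}e^{-\lambda})$ as
$\lambda\to\infty$, so the integrand tends to zero for every $t<1$. This gives
$1\le(c-1)_+$, that is, $c\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

\paragraph{Upper bound.}
Apply Lemma~\ref{lem:obstruction} with $k=1$, and write $q=1-e^{-\lambda}$ and
$z=-\log(1-\bar\rho q)$. Then $\Delta=e^{-z}$ and $z\le\lambda c$, so the
integral equals $c-(z-\bar\rho q)/\lambda$. Taking the supremum over $q$ gives
$H(\bar\rho)\le c=H(\rho)$. Hence $\bar\rho\le\rho$.

\medskip
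For the lower bound, we first show that a known model always admits a rule that
both earns enough and waits long enough. The worst model has a single atom.

\begin{lemma}\label{lem:wait}
Let $c=H(\rho)$. Consider Poisson arrivals with finitely many reward values and
known rates, and let $v>0$ be the optimal value for one slot on $[0,1]$. For
every $\delta>0$ there is a randomized stopping rule $\tau$ on $[0,c]$ with
expected reward at least $(\rho-\delta)v$ and $\E\min(\tau,c)\ge\rho-\delta$.
\end{lemma}

\begin{proof}
The achievable pairs (expected reward, $\E\min(\tau,c)$) form a bounded convex
set. By separation, it suffices to show for each $\alpha>0$ that
\begin{equation}\label{eq:lagrange}
\sup_\tau\E\bigl[\text{reward}+\alpha\min(\tau,c)\bigr]\ge\rho(v+\alpha).
\end{equation}
The left side is $w(c)$, where $w(0)=0$ and $w'=r(w)+\alpha$, with $r$ as in
\eqref{eq:bellman}. Equivalently, $\int_0^{w(c)}dx/(r(x)+\alpha)=c$.

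\emph{One atom.} Suppose that a single value $b$ arrives at rate $\lambda$. Then
$v=bq$ with $q=1-e^{-\lambda}$. Let $z=-\log(1-\rho q)$. By \eqref{eq:H},
$(z-\rho q)/\lambda\le c-\rho$, and so $z/\lambda\le c$ because $q\le\lambda$.
Accept the first arrival in the last $z/\lambda$ units of time. This rule earns
$\rho v$, and $\E\min(\tau,c)=c-(z-\rho q)/\lambda\ge\rho$. So
\eqref{eq:lagrange} holds.

\emph{General case.} The function $r$ is convex, nonincreasing and positive on
$[0,v]$, and $\int_0^vdx/r(x)=1$. Consider
\[
\tilde r(x)=\bigl(r(v)+\lambda(v-x)\bigr)_+ .
\]
For $\lambda_0=-r'(v+)>0$, convexity gives $\tilde r\le r$, so
$\int_0^vdx/\tilde r\ge1$. This integral tends to $0$ as $\lambda\to\infty$. Fix
$\lambda\ge\lambda_0$ for which it equals $1$. Then $\tilde r$ belongs to a
one-atom model with the same value $v$, and $\tilde r\le r$ on $[v,\infty)$.

On $[0,v]$ the function $r-\tilde r$ is convex and vanishes at $v$. Hence, for
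some $x_0$, the function $\psi=1/\tilde r-1/r$ is nonnegative on $[0,x_0)$ and
nonpositive on $[x_0,v]$. Its total integral is zero, so $\int_0^x\psi\ge0$ for
all $x\le v$. The function
$\omega=\frac{r}{r+\alpha}\cdot\frac{\tilde r}{\tilde r+\alpha}$ is
nonincreasing. Thus, for $x\le v$,
\[
\int_0^x\Bigl(\frac1{\tilde r+\alpha}-\frac1{r+\alpha}\Bigr)
=\int_0^x\psi\,\omega\ \ge\ \omega(x_0)\int_0^x\psi\ \ge0 .
\]
The left side stays nonnegative for $x>v$, since $\tilde r\le r$ there. So $w(c)$
is at least the corresponding value in the one-atom model, and
\eqref{eq:lagrange} follows.
\end{proof}

We now work with Poisson arrivals and $k=1$. Fix $\delta\in(0,1/4)$. The
constants in $O(\delta)$ below are absolute.

\paragraph{Step 1: A finite model built from the samples.}
Let $q_i=\delta(1+\delta)^i$ for $0\le i\le J$, where $J$ is the first index with
$q_J\ge\delta^{-2}$. Observe for a time $\beta$. Let $u_i$ be the
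$\lceil\beta q_i\rceil$-th smallest mark seen, and let $y_i=f(u_i)$, which is
observable. Put $q_{-1}=u_{-1}=0$. By the law of large numbers, there is $\beta$
depending only on $\delta$ such that
\begin{equation}\label{eq:good}
\sum_{i=0}^J|u_i-q_i|\le\delta^2/2
\end{equation}
with probability at least $1-\delta$. Condition on observations satisfying
\eqref{eq:good}.

Give a new arrival the label $i$ if its mark lies in $(u_{i-1},u_i]$. The policy
can determine the label, and the reward of such an arrival is at least $y_i$. In
the \emph{finite model}, label $i$ arrives at rate $q_i-q_{i-1}$ and pays $y_i$.
Let $\hat r$ and $\hat w(t)$ be its functions from \eqref{eq:bellman}, and let
$\hat v=\hat w(1)$. Accepting only label $0$ shows that $y_0\le2\hat v/\delta$.

\paragraph{Step 2: The policy.}
Let $\tau$ be the rule of Lemma~\ref{lem:wait} for the finite model, viewed as a
rule on labels. If $y_0=0$, let $\tau=\infty$. By compactness of the set of
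vectors $(y_i/y_0)_i$, finitely many rules suffice at a further loss of $\delta$,
so the choice can be made measurable. Our policy stops at the earlier of $\tau$
and the first arrival of label $0$. Call this time $\tau'$.

By \eqref{eq:good}, the true and the model label processes on $[0,c]$ can be
coupled to agree except with probability $c\delta^2\le2\delta^2$. The reward at
$\tau'$, truncated at $y_0$, is at least the model payment at $\tau$. Its mean is
therefore at least
\[
(\rho-2\delta)\hat v-2\delta^2y_0\ge(\rho-O(\delta))\hat v .
\]
Every reward above $y_0$ has label $0$, and so is accepted if the policy is still
running. The mean excess over $y_0$ is thus $r_0\,\E\min(\tau',c)$, where
$r_0=\int(f(u)-y_0)_+du$. Label $0$ has rate at most $2\delta$, so
$\E\min(\tau',c)\ge\rho-O(\delta)$. In total the policy earns at least
$(\rho-O(\delta))(\hat v+r_0)$.

\paragraph{Step 3: The benchmark.}
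We have $\cV\le r_0+\cV^\circ$, where $\cV^\circ$ is the informed value for
rewards truncated at $y_0$. The truncated problem has the function
$r^\circ(x)=\int_{\min(x,y_0)}^{y_0}L$ in \eqref{eq:bellman}. If
$y_{i+1}\le x<y_i$, then $L(x)\le u_{i+1}\le(1+2\delta)q_i$, while payments above
$x$ have rate $q_i$ in the finite model. Hence $r^\circ\le(1+2\delta)\hat r$ on
$[y_J,\infty)$. Also
$\hat w(\delta)\ge(1-e^{-\delta q_J})y_J\ge(1-\delta)y_J$. So the function
\[
G(t)=\hat w\bigl(\delta+(1+2\delta)t\bigr)+\delta y_J
\]
satisfies $G\ge y_J\ge0$ and $G'\ge(1+2\delta)\hat r(G)\ge r^\circ(G)$. By
comparison for ordinary differential equations, and by concavity of $\hat w$,
\[
\cV^\circ\le G(1)\le(1+3\delta)\hat v+\frac{\delta}{1-\delta}\hat v .
\]
Thus the policy earns at least $(\rho-O(\delta))\cV$ given \eqref{eq:good}, and
hence also unconditionally.

\paragraph{Step 4: Discrete time.}
Apply Lemma~\ref{lem:transfer} with $\nu=(1-\delta)n$, $m=\lfloor cn\rfloor$,
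$s=\lceil\beta n\rceil$, and benchmark horizon $n'=\lfloor(1-2\delta)n\rfloor$.
The error terms vanish as $n\to\infty$. The increments $V_{i+1}-V_i=\E(X-V_i)_+$
are nonincreasing, so $V_{n'}\ge(n'/n)V_n$. Therefore
$\liminf_nR_1(n,\lfloor cn\rfloor,\lceil\beta n\rceil)\ge\rho-O(\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:e}}\label{app:e}

Fix $n$ and $m$, and suppose that a stopping rule $\tau$ without samples earns at
least $\rho V_n(F)$ for all $F$. For $\alpha>0$ and $\theta\ge1$, let
$F_\theta(x)=(x/\theta)^\alpha$ on $[0,\theta]$. Give $\theta$ the prior density
$\alpha\theta^{-1-\alpha}$. Since $V_n(F_\theta)=\theta V_n(F_1)$, we have
$\E[X_\tau/\theta]\ge\rho V_n(F_1)$. For $F_1$ we have $V_i\le i\alpha$, and so
\[
V_{i+1}-V_i=\int_{V_i}^1(1-y^\alpha)\,dy=\alpha+o(\alpha)
\qquad(\alpha\downarrow0).
\]
Hence $V_n(F_1)=n\alpha+o(\alpha)$.

Let $M_i=\max(1,X_1,\dots,X_i)$ and $\chi_i=\mathbf 1\{X_i>M_{i-1}\}$. Given
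$X_1,\dots,X_i$, the ratio $\theta/M_i$ is Pareto with shape $(i+1)\alpha$.
Therefore
\[
\E[M_i/\theta\mid X_1,\dots,X_i]\le(i+1)\alpha,
\qquad
\Pp(\chi_i=1\mid X_1,\dots,X_{i-1})=\frac1{i+1}.
\]
Given $\chi_i=0$, the ratio $X_i/M_i$ has law $F_1$, whose mean is below
$\alpha$. It follows that
\[
\E[X_\tau/\theta]\le\alpha\,\E[(\tau+1)\chi_\tau]+m(m+1)\alpha^2,
\]
where terms at $\tau$ are zero if the rule never stops. Each $\chi_i$ is
independent of the past. So maximizing $\E[(\tau+1)\chi_\tau]/(m+1)$ is the
classical secretary problem with $m+1$ candidates, the first of whom is skipped.
Its value is at most $1/e+o(1)$ as $m\to\infty$ \citep{ferguson1989}. Letting
$\alpha\downarrow0$ gives $\rho n\le(m+1)(1/e+o(1))$. \qed

\subsection{Proof of Theorem~\ref{thm:master}}\label{app:master}

Let $\cU_t$ be the set of marks that arrive by time $t$. It is a Poisson process
of rate $t$ on $(0,\infty)$. Write $\cU_{t_1}=\{U_1<U_2<\cdots\}$, so that
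$Y_l=f(U_l)$, and put $Y:=Y_j$. Let $\mu(t)$ be the expected average of the $j$
best rewards that arrive by time $t$. Define
\[
g:=\mu(t_1)-\cV/k,\qquad h:=\mu(t_1)-\E Y\ge0 .
\]
Since $e^B-1=1/(t_1-1)>B$, we have $t_1B<t_1(e^B-1)<a$ and $\kappa\ge1$. The
proof has five steps.

\paragraph{Step 1: The record phase.}
Call an arrival a \emph{record} if fewer than $j$ earlier arrivals are better.

\begin{lemma}\label{lem:records}
For every $t>0$, the record times in $(0,t]$ form a Poisson process of intensity
$j\,dx/x$ that is independent of $\cU_t$. Identify the record times after $t_0$
with $T_1,T_2,\dots$. Then $g\ge0$, and the record phase earns in expectation at
least
\[
\frac{\cV}{k}\,\E\min(P,k)+\frac{g}{t_1-\ell}\,\E\sum_{i\le\min(P,k)}(T_i-\ell).
\]
\end{lemma}

\begin{proof}
Given $\cU_t$, the arrival times are i.i.d.\ uniform on $(0,t)$. The last record
before $t$ is the last to arrive among the $j$ best points. Its time $S$ thus
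satisfies $\Pp(S\le x\mid\cU_t)=(x/t)^j$. Given also $S$ and the set of points
that arrive before $S$, their times are i.i.d.\ uniform on $(0,S)$. Iterating,
the backward spacings of the logarithms of the record times are i.i.d.\
exponential with rate $j$, whatever $\cU_t$ is. This proves the first claim.

Let $U_j(t)$ be the $j$-th smallest point of $\cU_t$, and let
$A_t=\int_0^{U_j(t)}f(u)\,du$. The Mecke formula \citep[Theorem~4.1]{last2017},
applied to $\cU_t$, gives $j\mu(t)=t\,\E A_t$. Applied to the process of
arrivals, it shows that the record phase earns
\[
\int_{t_0}^{t_1}\E\bigl[\mathbf 1\{T_k>t\}A_t\bigr]dt
=\int_{t_0}^{t_1}\Pp(T_k>t)\,\mu(t)\,\frac{j\,dt}{t}
=\E\sum_{i\le\min(P,k)}\mu(T_i).
\]
The first equality uses the independence just proved.

The function $\mu(t)=\frac1j\int_0^\infty\E\min\{j,\Pois(tL(x))\}\,dx$ is
nondecreasing and concave. Split $[0,\ell]$ into $\ell$ unit intervals. The $k$
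best rewards of each interval have expected sum at least $\cV$, so
$j\mu(\ell)\ge\ell\cV$, that is, $\mu(\ell)\ge\cV/k$. Hence $g\ge0$, and
concavity gives $\mu(t)\ge\cV/k+g(t-\ell)/(t_1-\ell)$ on $[\ell,t_1]$.
\end{proof}

\paragraph{Step 2: The surrogate model and the benchmark.}
By \eqref{eq:bellman}, $W_i(z)$ is the optimal value with $i$ slots and time $z$
when each $Y_l$, $l>j$, arrives at rate $B$. All these rewards are at most $Y$,
so $0\le p_i(z)\le Y$. Define the surrogate shortfalls
\[
D_i(z):=iY-W_i(z)\ge0,\qquad d_i:=\E D_i(1).
\]
A gambler with $i$ slots can imitate the optimal policy for $i+1$ slots and omit
the content of one uniformly chosen slot. Thus $W_i/i$ is nonincreasing in $i$,
and
\begin{equation}\label{eq:star}
d_i/i\text{ is nondecreasing in }i\ge1 .
\end{equation}

\begin{lemma}\label{lem:optimism}
Let $Q\sim\mathrm{Bin}(j,1/t_1)$ and $I'=(k-Q)_+$. Then
\[
\cV\le k\,\E Y+\frac{j}{t_1}\,h-\E d_{I'} .
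\]
\end{lemma}

\begin{proof}
Attach to each point of $\cU_{t_1}$ an independent Poisson clock of rate $B$ on
$[0,1]$, and keep only its first ring. A clock rings with probability
$1-e^{-B}=1/t_1$. By the marking theorem, the pairs (time of first ring, mark)
form a Poisson process of intensity $t_1Be^{-Bt}\,dt\,du$. The map
$t\mapsto t_1(1-e^{-Bt})$ is an increasing bijection of $[0,1]$, and it turns
this process into a unit-rate one. So the optimal informed policy can be run on
the first rings, and its expected reward is $\cV$.

Call $U_1,\dots,U_j$ the \emph{top} points and the others \emph{lower} points.
The number $Q$ of top points that ring is $\mathrm{Bin}(j,1/t_1)$ and is
independent of $\cU_{t_1}$. Only top points have rewards above $Y$. The total
excess over $Y$ of the top points that ring has mean $jh/t_1$.

It remains to bound the accepted rewards truncated at $Y$. Condition on
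$\cU_{t_1}$ and on the clocks of the top points, which fixes $I'$. The first $I'$
acceptances of lower points define an online policy with $I'$ slots in the
surrogate model. Their expected sum is therefore at most $W_{I'}(1)$.

There are at most $k-I'$ other acceptances. This is clear if $I'$ lower points
are accepted. If fewer are accepted, then all other acceptances are top points,
and they number at most $\min(Q,k)=k-I'$. So the truncated rewards have
conditional mean at most
\[
(k-I')Y+W_{I'}(1)=kY-D_{I'}(1).
\]
Taking expectations and adding the excess proves the lemma.
\end{proof}

\paragraph{Step 3: Stability of the DP.}
Let $N(u)=\#\{l>j:U_l-U_j\le u\}$, and set
\[
Z:=\sup_{u\ge0}\bigl(BN(u)-au\bigr)\ge0 .
\]
This is finite almost surely, because $N$ has rate $t_1$ and $t_1B<a$. In the
surrogate model, rewards above $x$ arrive at rate
$\hat L(x)=B\,\#\{l>j:Y_l>x\}$. If $Y_l>x$, then $U_l\le L(x)$. Hence
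\begin{equation}\label{eq:tails}
\hat L(x)\le BN(L(x))\le aL(x)+Z\qquad\text{for all }x\ge0 .
\end{equation}

\begin{lemma}\label{lem:stability}
Given the history up to time $t_1$, the DP phase started with $i$ free slots
earns in expectation at least $iY-e^ZD_i(1)$.
\end{lemma}

\begin{proof}
Charge $(Y-x)_+$ for a slot filled with reward $x$, and $Y$ for a slot left
empty. Let $C_i(z)$ be the expected total charge of the DP phase under the true
arrivals, with $i$ slots and time $az$ left. The expected reward is at least
$iY-C_i(1)$. We have $C_0\equiv0$, $C_i(0)=iY$, and for $i\ge1$ and almost every
$z$,
\begin{equation}\label{eq:C}
C_i'=a\int_{\{f>p_i\}}\bigl[(Y-f(u))_++C_{i-1}-C_i\bigr]du .
\end{equation}
Let $E_i(z)=e^{Zz}D_i(z)$. We show that $(E_i)$ is a supersolution of
\eqref{eq:C}. Note that $D_i-D_{i-1}=Y-p_i$ and $D_i'=-\int_{p_i}^Y\hat L$. By
\eqref{eq:tails},
\[
e^{-Zz}E_i'=ZD_i-\int_{p_i}^Y\hat L
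\ \ge\ ZD_{i-1}-a\int_{p_i}^YL\ \ge\ -a\int_{p_i}^YL .
\]
On the other hand, since $e^{Zz}\ge1$,
\begin{align*}
\int_{\{f>p_i\}}\bigl[(Y-f)_++E_{i-1}-E_i\bigr]du
&\le e^{Zz}\int_{\{f>p_i\}}\bigl[(Y-f)_+-(Y-p_i)\bigr]du\\
&=-e^{Zz}\int_{\{f>p_i\}}\bigl[\min(f,Y)-p_i\bigr]du
=-e^{Zz}\int_{p_i}^YL .
\end{align*}
So $G_i=E_i-C_i$ satisfies $G_i'\ge aL(p_i)(G_{i-1}-G_i)$ and $G_i(0)=0$. Here
$L(p_i)\le\nu$ and $G_0\equiv0$. Gronwall's inequality and induction on $i$ give
$G_i\ge0$. In particular, $C_i(1)\le e^ZD_i(1)$.
\end{proof}

\paragraph{Step 4: Averaging over the observations.}
We claim that
\begin{equation}\label{eq:fkg}
\E\bigl[e^ZD_i(1)\bigr]\le\kappa\,d_i .
\end{equation}
Condition on $U_1,\dots,U_j$. Then $Y$ is fixed, and $N$ is a Poisson process of
rate $t_1$. Put $\varrho=t_1B/a<1$. By the Pollaczek--Khinchine formula
\citep[Chapter~IV]{asmussen2010}, $Z$ is distributed as a sum of i.i.d.\ uniform
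variables on $(0,B)$, whose number is independent of them and equals $r\ge0$ with
probability $(1-\varrho)\varrho^r$. Therefore
\[
\E[e^Z\mid U_1,\dots,U_j]=\frac{1-\varrho}{1-\varrho(e^B-1)/B}=\kappa .
\]
Adding a point to $N$ cannot decrease $Z$. It cannot increase $D_i(1)$, because
the surrogate gambler may ignore the added arrivals. The Harris--FKG inequality
states that square-integrable increasing functions of a Poisson process are
nonnegatively correlated \citep[Theorem~20.4]{last2017}. Apply it to
$\min(e^Z,M)$ and $-D_i(1)$, which are bounded under the conditioning. Letting
$M\to\infty$ and averaging over $U_1,\dots,U_j$ proves \eqref{eq:fkg}.

The number of slots left after the record phase is $I=(k-P)_+$. By
Lemma~\ref{lem:records}, it is independent of $\cU_{t_1}$, which determines $Y$,
$Z$ and the $D_i$. By Lemma~\ref{lem:stability} and \eqref{eq:fkg}, the DP phase
earns in expectation at least
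\begin{equation}\label{eq:dp-phase}
\E I\cdot\E Y-\kappa\,\E d_I .
\end{equation}

\paragraph{Step 5: Combining the two phases.}
The variable $P$ is Poisson with mean $\lambda=j\log(t_1/t_0)\ge j/(t_1-1)$. Let
$\phi(q)=\Pp(P=q)/\Pp(Q=q)$. For $0\le q<j$,
\[
\frac{\phi(q+1)}{\phi(q)}=\frac{\lambda(t_1-1)}{j-q}\ge1 .
\]
So $\Pp(I=i)/\Pp(I'=i)=\phi(k-i)$ is nonincreasing in $i\in\{1,\dots,k\}$, while
$d_i/i$ is nondecreasing by \eqref{eq:star}. Chebyshev's sum inequality, with
weights $i\,\Pp(I'=i)$, gives
\[
\frac{\E d_I}{\E I}\le\frac{\E d_{I'}}{\E I'} .
\]
We have $\E I'\ge k-\E Q=k(1-\ell/t_1)$. Since $\E Y=\cV/k+g-h$,
Lemma~\ref{lem:optimism} reads
\[
0\le\E d_{I'}\le kg-kh(1-\ell/t_1).
\]
Consequently $\E d_I/\E I\le t_1g/(t_1-\ell)-h$. Because $\kappa\ge1$ and
$h\ge0$, the quantity \eqref{eq:dp-phase} is at least
\[
\E I\Bigl[\frac{\cV}{k}+g-h-\frac{\kappa t_1g}{t_1-\ell}+\kappa h\Bigr]
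\ \ge\ \E I\Bigl[\frac{\cV}{k}-\frac{\ell+t_1(\kappa-1)}{t_1-\ell}\,g\Bigr].
\]
Add the bound of Lemma~\ref{lem:records} and use $\min(P,k)+I=k$. The total
expected reward is at least
\[
\cV+\frac{g}{t_1-\ell}\Bigl[\E\sum_{i\le\min(P,k)}(T_i-\ell)
-\bigl(\ell+t_1(\kappa-1)\bigr)\E I\Bigr].
\]
This is at least $\cV$, by \eqref{eq:condition} and $g\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:six}}\label{app:six}

Take $\ell=t_0=1$, $t_1=4$ and $a=1.9$. Then $a>4/3$, $\log4>1/3$, and
\[
\kappa=\frac{1.9-4\log(4/3)}{1.9-4/3}=1.322\ldots<\frac43 .
\]
Let $S=\min(T_k,4)$ and $\delta_k=\E(1-P/k)_+$. Since $j=k$,
\[
\E\sum_{i\le\min(P,k)}T_i=k\int_1^4\Pp(T_k>t)\,dt=k(\E S-1),
\]
\[
k(1-\delta_k)=\E\min(P,k)=k\int_1^4\Pp(T_k>t)\,\frac{dt}t=k\,\E\log S .
\]
So \eqref{eq:condition} is equivalent to $\E S\ge2+4(\kappa-1)\delta_k$, and it
suffices to show that $\E S\ge2+\frac43\delta_k$.

For $k=1$, we have $\delta_1=1/4$ and $\E S=1+\log4>7/3$.

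For $k\ge2$, $P/k$ is the average of $k$ i.i.d.\ $\Pois(\log4)$ variables. It is
also the mean of their averages over all pairs, so Jensen's inequality gives
\[
\delta_k\le\delta_2=\frac{1+\log4}{16}<0.15 .
\]
By Jensen's inequality again,
$\E S\ge e^{1-\delta_k}>e^{0.85}>2.3>2+\frac43\delta_k$.

Thus Algorithm~\ref{alg:main} earns at least $\cV$ in total time $5.9$. Use the
policy from the proof of Lemma~\ref{lem:transfer} with $t_{\rm off}=0$,
$t_{\rm on}=5.9$, $\nu=1.01n$ and $m=6n$. The error is at most
\[
\Pp(\Pois(1.01n)<n)+\E(\Pois(5.959n)-6n)_+ .
\]
By Chernoff bounds, this is at most $Ce^{-n/C}$ for an absolute constant $C$.
\qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $\eta=\varepsilon/10$, and take
\[
\ell=\lceil\eta^{-2}\rceil,\qquad t_0=\ell/\eta,\qquad t_1=t_0+1+3\eta,\qquad
a=1+2\eta .
\]
Put $x=1/(t_1-1)\le\eta$, so that $t_1x=1+x$ and $B=\log(1+x)$. Then
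\[
a-\frac{t_1}{t_1-1}\ge\eta>0,\qquad
\log\frac{t_1}{t_0}\ge\frac{1+3\eta}{t_1}\ge x .
\]
Using $x-\log(1+x)\le x^2/2$, we also get
\[
t_1(\kappa-1)=\frac{t_1^2(x-B)}{a-1-x}\le\frac{(1+x)^2}{2\eta}\le\frac1\eta
\le\ell\eta .
\]

Write $P$ as a sum of $k$ independent Poisson variables with mean
$\ell\log(t_1/t_0)$. Then $(k-P)_+$ is at most the number of summands that
vanish, so $\E(k-P)_+\le k(t_0/t_1)^\ell$. Hence
\[
\frac{\E\min(P,k)}{\E(k-P)_+}\ge\Bigl(\frac{t_1}{t_0}\Bigr)^\ell-1
\ge\frac{\ell(1+3\eta)}{t_0}.
\]
Each $T_i-\ell$ is at least $(1-\eta)t_0$. The left side of \eqref{eq:condition}
is therefore at least
\[
\ell(1-\eta)(1+3\eta)\,\E(k-P)_+\ge\ell(1+\eta)\,\E(k-P)_+ ,
\]
so \eqref{eq:condition} holds.

Use the policy from the proof of Lemma~\ref{lem:transfer} with
$t_{\rm off}=t_0$, $t_{\rm on}=2+5\eta$, $\nu=(1+\eta)n$,
$m=\lceil(2+10\eta)n\rceil$ and $s=\lceil2t_0n\rceil=O(n/\varepsilon^3)$. We have
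$\nu t_{\rm on}\le(2+8\eta)n$. So all three error terms decay exponentially in
$n$, with constants that depend only on $\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:evt}}\label{app:evt}

Expressions at $\gamma=0$ are read as limits. Let $b_m=F^{-1}(1-1/m)$. There is a
positive sequence $a_m$, regularly varying with index $\gamma$, such that
\[
m\bigl(1-F(b_m+a_mx)\bigr)\to(1+\gamma x)^{-1/\gamma}\quad(1+\gamma x>0),
\qquad
\frac{\OPT_m-b_m}{a_m}\to\frac{\Gamma(1-\gamma)-1}{\gamma};
\]
see \citet[Sections~1.1 and~5.3]{dehaan2006}. \citet{kennedy1991} proved that
$m(1-F(V_m))\to1-\gamma$. For $c\in\{1,6\}$, it follows that
$m(1-F(V_{\lfloor m/c\rfloor}))\to c(1-\gamma)$. Inverting the first limit gives
\[
\frac{\OPT_m-V_{\lfloor m/c\rfloor}}{a_m}\to
\frac{\Gamma(1-\gamma)-(c(1-\gamma))^{-\gamma}}{\gamma}.
\]
This limit is positive for $c=1$. At $\gamma=0$ it equals $\gamma_{\rm E}$. For
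$\gamma\ne0$, positivity holds because $\log\Gamma(x+1)-x\log x$ is strictly
concave on $(0,\infty)$ and vanishes at $0$ and at $1$; take $x=1-\gamma$.

By Theorem~\ref{thm:six} and $V_n\le n\,\E X$, we have
$\ALG(\pi_m;F)\ge V_{\lfloor m/6\rfloor}-o(a_m)$. Dividing the limit for $c=6$ by
the limit for $c=1$ proves the corollary. \qed

\end{document}
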